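\documentclass{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcounter{punct}[section]
\renewcommand{\thepunct}{\thesection.\arabic{punct}}
\newcommand{\punct}[1]{\par\medskip\refstepcounter{punct}{\bf\thepunct. #1}}
\def\E{\mathbb E}\def\R{\mathbb R}\def\U{\mathrm U}\def\cD{\mathcal D}
\def\tr{\operatorname{tr}}\def\erf{\operatorname{erf}}
\def\diag{\operatorname{diag}}\def\ch{\operatorname{ch}}
\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}
\def\qed{\hfill$\square$\par\smallskip}

\begin{document}

\begin{center}
\Large\bf How many boundary values\\ of a random characteristic function\\ can be independent?
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small Let $\chi$ be the $n\times n$ Livshits characteristic function of a Haar distributed element of $\U(N)$. Each value of $\chi$ on the unit circle is Haar distributed in $\U(n)$. We show that the joint law of $k\ge2$ such values, wherever the points are placed, is at total variation distance at least $c\min(1,(k^{3/2}+n^2k)/N)$ from the product of Haar measures. For $n=1$, and also for $k=2$, this bound is attained up to a constant factor. In these two cases we find the order of the distance for every position of the points. We also find its limit, for $n=1$ when all gaps are much larger than $1/N$, and for $k=2$ when $n\to\infty$.}

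\section{The statement}

\punct{The purpose of the paper.}
Let $n,m\ge1$ and $N=n+m$. A matrix $g=\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}\in\U(n+m)$ has the {\it characteristic function}
$$\chi(z)=\alpha+z\beta(1-z\delta)^{-1}\gamma,$$
which maps the unit circle to $\U(n)$. Neretin \cite{Ner} computed the law of $\chi$ for Haar distributed $g$. One of his coordinates is a boundary value, $\chi(-1)$, and this coordinate is again Haar distributed.

His formula is exact, so it can be improved only in its form. One may hope for coordinates containing many boundary values, which would be independent and Haar distributed, at least approximately. The space of characteristic functions has dimension $n^2+2nm$, which leaves room for $1+2m/n$ values. We show that the actual limit is much lower. For scalar functions, one can have $k$ asymptotically independent values if and only if $k=o(m^{2/3})$.

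\punct{The distance from independence.}
Throughout, $g$ is Haar distributed. Multiplication of $g$ on the left by $\diag(V,e^{i\theta})$, where $V\in\U(n)$, replaces $\chi(z)$ by $V\chi(e^{i\theta}z)$. Hence the law of $\chi$ is invariant under these transformations.

Fix $k\ge2$ distinct points $t_1,\dots,t_k$ of the unit circle. Denote by $\cD\in[0,1]$ the total variation distance between the law of $(\chi(t_1),\dots,\chi(t_k))$ and the Haar measure on $\U(n)^k$. For $j\ne l$ set
$$\tau_{jl}=N|t_j-t_l|,\qquad \tau=\min_{j\ne l}\tau_{jl},\qquad K=\Bigl(\sum_{j<l}\tau_{jl}^{-2}\Bigr)^{1/2}.$$
In limit statements, all parameters that are not fixed may vary arbitrarily.

\punct{The lower bound and its sharpness.}

\begin{theorem}\label{th:1}
There are absolute constants $c,c'>0$ such that for all $n$, $m$, $k\ge2$ and all positions of the points
$$\cD\ge c\min\Bigl(1,\,K+\frac{n^2}\tau\Bigr)\ge c'\min\Bigl(1,\,\frac{k^{3/2}+n^2k}N\Bigr).$$
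If $(k^{3/2}+n^2k)/N\to\infty$, then $\cD\to1$.
\end{theorem}

The next two theorems give matching upper bounds. In both, $C$ is an absolute constant, and $\erf x=\frac2{\sqrt\pi}\int_0^xe^{-y^2}dy$.

\begin{theorem}\label{th:2}
Let $n=1$. Then $\cD\le CK$. If $\tau\to\infty$, then $\cD-\erf(K/2)\to0$.
\end{theorem}

\begin{theorem}\label{th:3}
Let $k=2$, so that $K=1/\tau$. Then $\cD\le Cn^2K$. If $n\to\infty$, then $\cD-\erf(n^2K/2)\to0$.
\end{theorem}

For the $k$-th roots of unity we have $K^2=k(k^2-1)/(24N^2)$. So for these points, with $n=1$ and $k\sim xm^{2/3}\to\infty$, we get
$$\cD\to\erf\bigl(x^{3/2}/(4\sqrt6)\bigr).$$
Two matrix values are asymptotically independent if and only if $m|t_1-t_2|/n^2\to\infty$.

\smallskip
{\sc Remark.} The two theorems suggest that $\cD$ always has the order $\min(1,n^2K)$. We do not prove this. When both $n\ge2$ and $k\ge3$, we obtain only Theorem \ref{th:1}.\hfill$\boxtimes$

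\punct{Earlier work.}
Inside the disk and for fixed $n$, the function $\sqrt m\,\chi$ has a Gaussian limit, see Krishnapur \cite{Kri}. This limit does not control boundary values.

On the circle, $\chi$ is the Brouwer--B\"uttiker model \cite{BB} of an energy-dependent chaotic scattering matrix. Brouwer, Frahm and Beenakker \cite{BFB} used it to find the law of the logarithmic derivative at one energy. Covariances of matrix elements at two energies go back to \cite{VWZ}, see the survey \cite{FS}. Series for higher two-energy moments were obtained by Novaes \cite{Nov}. On the Cauchy law at one point, see \cite{AW}. We have not found total variation bounds for several boundary values in this literature. The question resembles the one on Gaussian approximation of blocks of Haar matrices studied by Jiang \cite{Jia}. The sources of our tools are indicated where they are used.

\section{Proof. Scalar functions}

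Notation:

\smallskip
$\Delta(z)$ is the Vandermonde determinant;

$C$, $c$ are positive constants, which may change from line to line;

$\|\cdot\|_p$ is the $L^p$-norm, and $\|\cdot\|_1$ is also the variation norm of a measure;

$\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.

\smallskip
Lower bounds for $L^1$-norms will come from the H\"older inequality in the form
\begin{equation}\label{holder}
|\langle f,h\rangle|^2\le\|f\|_1\,\|f\|_2\,\|h\|_4^2 .
\end{equation}

\punct{A lemma on ratios.}
The following statement is known, see \cite{Day}, \cite{FSt}, \cite{BOS}. We include a short proof.

\begin{lemma}\label{l:ratio}
Let $w$ be a non-atomic probability measure with finite moments on a line or a circle. Let $z_1,\dots,z_M$ have the law ${\rm const}\cdot|\Delta(z)|^2\prod w(dz_\nu)$, and set $\Lambda(x)=\prod(x-z_\nu)$. For $y_j$ outside the line or circle and $x_l\ne y_j$,
\begin{equation}\label{ratio}
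\det\Bigl[\frac1{y_j-x_l}\Bigr]\cdot\E\prod_{j=1}^r\frac{\Lambda(x_j)}{\Lambda(y_j)}
=\det\Bigl[\frac1{y_j-x_l}\,\E\frac{\Lambda(x_l)}{\Lambda(y_j)}\Bigr].
\end{equation}
In the case of a line, let $\pi_j$ be the monic orthogonal polynomials and $h_j=\int\pi_j^2\,dw$. Then
\begin{equation}\label{CD}
\E\frac{\Lambda(x)}{\Lambda(y)}=\frac1{h_{M-1}}\int\frac{\pi_M(x)\pi_{M-1}(z)-\pi_{M-1}(x)\pi_M(z)}{y-z}\,w(dz).
\end{equation}
\end{lemma}

{\sc Proof.} Take the determinant with the rows $(1,u,\dots,u^{M-1},\frac1{y_1-u},\dots,\frac1{y_r-u})$, where $u=z_1,\dots,z_M,x_1,\dots,x_r$. Subtracting from $\frac1{y-u}$ its interpolation polynomial at the $z_\nu$ leaves $\frac{\Lambda(u)}{\Lambda(y)(y-u)}$. So the determinant equals $\Delta(z)\det\bigl[\frac{\Lambda(x_l)}{\Lambda(y_j)(y_j-x_l)}\bigr]$.

Multiply it by $\overline{\Delta(z)}/M!$ and integrate. This replaces the first $M$ rows by their integrals against $\bar z^{\,i}w(dz)$, $0\le i<M$. After division by the Gram determinant we get the determinant of a Schur complement. Its entry $(l,j)$ depends only on $x_l,y_j$, so it is given by the case $r=1$. This proves (\ref{ratio}). On a line, this entry is $\frac1{y-x}$ minus the value at $x$ of the projection of $\frac1{y-z}$ to polynomials of degree $<M$. The Christoffel--Darboux formula gives (\ref{CD}).\qed

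\punct{An approximate density.}
In the rest of this section $n=1$, and we consider a sequence of configurations such that
\begin{equation}\label{regime}
K\le K_0,\qquad\tau\to\infty .
\end{equation}
In particular, $N\to\infty$. Constants may depend on $K_0$, and inequalities are asserted for sufficiently distant terms of the sequence.

Set $\xi_j=t_j\chi(t_j)$. The upper left entry of $(1-zg)^{-1}$ is $(1-z\chi(z))^{-1}$. Therefore
$$R_j:=\frac1i\,\frac{1+\xi_j}{1-\xi_j}=\sum_{\nu=1}^Np_\nu h_j(z_\nu),\qquad h_j(z)=\frac1i\,\frac{z+t_j}{z-t_j}.$$
Here $z_\nu$ are the eigenvalues of $g^{-1}$, and $p_\nu$ are the squared moduli of the first coordinates of its unit eigenvectors. The $z_\nu$ have the Weyl density ${\rm const}\cdot|\Delta(z)|^2$. The vector $p$ is independent of them and uniform on the simplex.

In the real coordinates $R_j$, the Haar measure of the torus becomes the product $P$ of standard Cauchy laws. Define
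$$X_{jl}=X_{lj}=2\Re\frac{t_l\,\xi_j\bar\xi_l}{N(t_j-t_l)},\qquad M_r=\sum X_{e_1}\cdots X_{e_r},\qquad\rho_0=1+\sum_{r\ge1}M_r .$$
The sum in $M_r$ is taken over all sets of $r$ disjoint pairs $e_i\subset\{1,\dots,k\}$. The functions $1,M_1,M_2,\dots$ are orthogonal in $L^2(P)$.

\begin{lemma}\label{l:main}
Under {\rm(\ref{regime})}, we have $\|{\rm Law}(R)-\rho_0P\|_1=o(K)$ and $\sum_{r\ge1}2^r\|M_r\|_2^2=O(K^2)$.
\end{lemma}

The proof occupies Subsects. \ref{ss:sums}--\ref{ss:L2}. We first cut off high frequencies. On the remaining frequencies we compute the Fourier transform, and then estimate its mixed derivatives by the Cauchy inequalities.

\punct{Sums over the points.}\label{ss:sums}
For $j\in A\subset\{1,\dots,k\}$ set
$$\phi_j(A)=\sum_{l\in A\setminus j}\tau_{jl}^{-1},\qquad d_j(A)=\min_{l\in A\setminus j}\tau_{jl}.$$
Write $d_j=d_j(\{1,\dots,k\})$ and $v_j=d_j^{-5/4}$. Then $\sum d_j^{-2}\le2K^2$ and $\sum v_j^2=o(K^2)$. We also agree that $\tau_{jj}=N$.

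\begin{lemma}\label{l:sums}
{\rm a)} $\psi:=\max_j\sum_{l\ne j}\tau_{jl}^{-3/4}\to0$.

{\rm b)} There is $\varepsilon\to0$, $\varepsilon\ge\tau^{-1/3}$, such that $\sum_{l\in A}d_l(A)^{2/3}/\tau_{jl}\le\varepsilon$ whenever $|A|\ge2$ and $j\in A$.

{\rm c)} For each fixed $z>0$,
$$\sum_{A\ne\varnothing}z^{|A|}\prod_{j\in A}\phi_j(A)=O(K^2),$$
and this sum changes by $o(K^2)$ if every $\phi_j(A)$ is replaced by $\phi_j(A)+v_j^2$.
\end{lemma}

{\sc Proof.} a) Let $t_l$ be the $r$-th nearest point to $t_j$. Then $r+1$ points lie on an arc of length at most $\pi\tau_{jl}/N$. Convexity, applied to the $r$ consecutive gaps, gives $K^2\ge r^3/(\pi\tau_{jl})^2$. So $\psi\le\sum_r\max(\tau,r^{3/2}/(\pi K_0))^{-3/4}\to0$.

b) The arcs of lengths $d_l(A)/N$ centered at $t_l$, $l\in A$, do not overlap. On the arc with $l\ne j$, the quantity $N|z-t_j|$ lies between $\tau_{jl}/2$ and $3\tau_{jl}/2$. Hence
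$$\sum_{l\in A\setminus j}d_l(A)\,\tau_{jl}^{-9/8}\le C\int_{\tau/2}^\infty x^{-9/8}dx\le C.$$
By the H\"older inequality with exponents $3/2$ and $3$, the terms $l\ne j$ in b) sum to at most $C\psi^{1/3}$. The term $l=j$ is at most $2N^{-1/3}$.

c) We use the usual counting from cluster expansions. Let $\mathcal T$ be the symmetric matrix with zero diagonal and other entries $\tau_{jl}^{-1}$. Its row sums are at most $\psi$, so
\begin{equation}\label{cycles}
\tr\mathcal T^r\le2K^2\psi^{r-2},\qquad r\ge2 .
\end{equation}
Expand $\prod(\phi_j(A)+v_j^2)$ as a sum over maps $A\to A$, a fixed point $j$ having the weight $v_j^2$. Give each vertex the weight $z$. A component of the graph of a map is a cycle or a loop with rooted trees attached.

The trees with a given root have total weight at most $2z$. This follows by induction on the depth, since $ze^{2z\psi}\le2z$. So the components without loops have total weight at most $\sum_{r\ge2}(2z)^r\tr\mathcal T^r=O(K^2)$. Those with loops have total weight at most $2z\sum v_j^2=o(K^2)$. Thus the sum is at most $e^{O(K^2)}-1$, and its change is at most $e^{O(K^2)}(e^{o(K^2)}-1)$.\qed

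\punct{The removal of high frequencies.}
Fix a smooth even function $\vartheta:\R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $\eta_j$ be the function with Fourier transform
$$\hat\eta_j(s)=e^{-v_js^2/2}\,\vartheta(s\,d_j^{-2/3}).$$
Note that $|\hat\eta_j'(s)|\le Cv_j|s|$. Set $\eta=\eta_1\otimes\dots\otimes\eta_k$.

\begin{lemma}\label{l:smooth}
$\|{\rm Law}(R)*\eta-{\rm Law}(R)\|_1=o(K)$.
\end{lemma}

{\sc Proof.} In the variable $\sqrt{v_j}\,s$, the cutoff begins at $d_j^{1/24}/2$. The $L^1$-norm of a function is bounded by a constant times the $H^1$-norm of its Fourier transform. So $\eta_j$ differs in $L^1$ from the centered Gaussian density of variance $v_j$ by $O(d_j^{-3})$. Since $\sum d_j^{-3}=o(K)$, it suffices to compare the laws of $R$ and $R+Y$, where $Y$ is an independent centered Gaussian vector with covariance $\diag(v_j)$. We shall imitate $Y$ by moving spectral mass across the points $t_j$.

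Take the five points $z_\nu$ following $t_j$ and the five points preceding it. Let $\ell_j/N$ be the larger of the lengths of the two arcs needed to reach them. By the Weyl density, the number $\mathcal N$ of eigenvalues on an arc of length $x/N$ satisfies $\E2^{-\mathcal N}=\det(1-G/2)\le e^{-x/(4\pi)}$. Here $G$ is the Gram matrix of $1,z,\dots,z^{N-1}$ on this arc. Hence $\E\ell_j^4\le C$, and the event
\begin{equation}\label{good}
\sum_{j\ne l}\ell_j^4\,\tau_{jl}^{-4}\le2^{-10}
\end{equation}
fails with probability $O(K^2\tau^{-2})=o(K)$.

Fix eigenvalues satisfying (\ref{good}). Then the $2k$ groups of five points are disjoint. Write the $p$-masses of the two groups at $t_j$ as $b_j\mu_j$ and $(1-b_j)\mu_j$. By the standard properties of the Dirichlet law, the following three objects are independent: the vector $b$; the proportions inside the groups; the vector $\mu$ together with the remaining $p_\nu$. The $b_j$ are independent ${\rm Beta}(5,5)$ variables. Each $\mu_j$ is ${\rm Beta}(10,N-10)$, so $\E(N\mu_j)^{-4}\le C$.

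Condition on everything except $b$. Then $R={\rm const}+H\diag(\mu)\,b$, where $H_{jl}$ is the difference of the weighted means of $h_j$ over the two groups at $t_l$. Since $h_j(t_je^{ix})=-\cot(x/2)$, we have
$$|H_{ll}|\ge N/\ell_l,\qquad|H_{jl}|\le16N\ell_l/\tau_{jl}^2\quad(j\ne l).$$
By (\ref{good}), the matrix $\tilde H_{jl}=\ell_jH_{jl}/(\ell_lH_{ll})$ satisfies $\|\tilde H-1\|_{HS}\le1/2$. Adding $Y$ to $R$ is equivalent to adding to $b$ the Gaussian vector
$$\diag(\ell_jH_{jj}\mu_j)^{-1}\,\tilde H^{-1}\diag(\ell_j)\,Y.$$
Let $S$ be its covariance. Averaging first over $\mu$, we see that the integral of $\|S\|_{HS}^2$ over the event (\ref{good}) is at most $C\sum v_j^2\,\E\ell_j^4=o(K^2)$.

Let $f$ be the density of $b$. By the heat equation, the addition changes $f$ in $L^1$ by at most $\frac12\|\sum S_{jl}\partial_j\partial_lf\|_1$. The functions $\partial_j\partial_lf/f$, $j\le l$, are orthogonal in $L^2(f\,db)$. Their norms are bounded, because the ${\rm Beta}(5,5)$ density has zeros of order four. So the change is at most $C\|S\|_{HS}$.\qed

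\punct{The Fourier transform.}
Set $\Phi(s)=e^{\sum|s_j|}\,\E e^{i\sum s_jR_j}$. On the coordinate axes $\Phi=1$. Fix a set $A=A_+\sqcup A_-$ with $|A|\ge2$. Consider the orthant where $s_j=\pm u_j$, $u_j\ge0$, for $j\in A_\pm$, and $s_j=0$ for $j\notin A$. Define
$$Q(u)=\sum_{j\in A_+,\ l\in A_-}\frac{4t_l\,u_ju_l}{N(t_j-t_l)},\qquad I(u)=\sum_{j,l\in A}\frac{|u_j||u_l|}{\tau_{jl}}.$$
Then $|Q(u)|\le2I(u)$ and $(\sum|u_j|)^2/N\le2I(u)$.

\begin{lemma}\label{l:fourier}
As a function of $u$, $\Phi$ extends holomorphically to the polydisk $\Omega=\{|u_j|\le2d_j(A)^{2/3}\}$, and $|\Phi|\le Ce^{CI(u)}$ there. Moreover, $\Phi-e^Q\to0$ uniformly in $A_\pm$ and $u\in\Omega$, as long as $I(u)$ stays bounded.
\end{lemma}

{\sc Proof.} Let $u\in\Omega$ have positive coordinates. Put $\omega=1+iy$, $w=u/\omega$, and $\sigma_j=\pm w_j$ for $j\in A_\pm$. Laplace inversion for the integral over the simplex gives
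\begin{equation}\label{laplace}
\E e^{i\sum s_jR_j}=c_N\int_\R e^{iNy}\omega^{-N}\,T(u/\omega)\,dy,\qquad c_N=\frac{(N-1)!\,e^N}{2\pi N^{N-1}}\sim\sqrt{\frac N{2\pi}},
\end{equation}
where
$$T(w)=\E\prod_\nu f(z_\nu)^{-1},\qquad f(z)=1-\frac1N\sum_{j\in A}\sigma_j\frac{z+t_j}{z-t_j}.$$
On the unit circle $\Re(\omega f)=1$. Hence $f$ has no zeros there. Also $\int\prod_\nu|\omega f(z_\nu)|^{-1}dy\le\pi$, which justifies the change of the order of integration.

\smallskip
{\it The zeros of $f$.} Now let $w$ be any point of $\Omega$. Set $\varepsilon_j=\sum_{l\in A}|w_l|/\tau_{jl}$. Then $\varepsilon_j\le2\varepsilon$ and $\sum|w_j|\varepsilon_j=I(w)$. Substitute $z=t_j\frac{N+x}{N-x}$. The equation $f=0$ becomes
$$x(1-G_j(x))=\sigma_j,\qquad G_j(x)=\sum_{l\in A\setminus j}\frac{\sigma_l}N\,\frac{z+t_l}{z-t_l}.$$
In the disk $|x|\le d_j(A)/10$ we have $N|z-t_j|\le\frac52|x|\le d_j(A)/4$, and so $|G_j|\le4\varepsilon_j$. By the Rouch\'e theorem this disk contains a unique root $x_j$. It is holomorphic in $w$, and $|x_j|\le2|w_j|$. The Schwarz lemma gives $G_j(x_j)-G_j(0)=O(\varepsilon\varepsilon_j)$. Therefore
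\begin{equation}\label{root}
x_j=\sigma_j\bigl(1+G_j(0)+O(\varepsilon\varepsilon_j)\bigr).
\end{equation}
The corresponding points $z=\zeta_j$ are distinct. If all $w_j\ne0$, it follows that
$$f(z)=\Bigl(1-\frac\Sigma N\Bigr)\prod_j\frac{z-\zeta_j}{z-t_j},\qquad\Sigma=\sum\sigma_j .$$
For $w=u/\omega$ as above, $|\zeta_j|>1$ exactly when $j\in A_+$. Indeed, for $y=0$ this follows from (\ref{root}), and the zeros cannot cross the circle when $y$ varies.

\smallskip
{\it The average over eigenvalues.} By rotation invariance, $\E\,\Lambda(t)/\Lambda(\zeta)$ equals $(t/\zeta)^N$ for $|\zeta|>1$ and $1$ for $|\zeta|<1$. So (\ref{ratio}) gives
\begin{equation}\label{T}
T(w)=\Bigl(1-\frac\Sigma N\Bigr)^{-N}\prod_{j\in A_+}\Bigl(\frac{N-x_j}{N+x_j}\Bigr)^N\cdot\frac{\det(1+E')}{\det(1+E)}.
\end{equation}
Here $E$ and $E'$ have zero diagonals, and $E_{jl}=(\zeta_j-t_j)/(\zeta_j-t_l)$ for $j\ne l$. The entry $E'_{jl}$ equals $(t_l/t_j)^NE_{jl}$ for $j\in A_+$ and $E_{jl}$ for $j\in A_-$.

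The off-diagonal entries of both matrices are bounded by $7|w_j|/\tau_{jl}$. This majorant has column sums at most $14\varepsilon$. It has the same spectrum as the symmetric matrix with off-diagonal entries $7|w_jw_l|^{1/2}/\tau_{jl}$. Hence
$$|\tr E^r|\le49\,(14\varepsilon)^{r-2}I(w)/\tau,\qquad r\ge2,$$
and the same holds for $E'$. Thus both determinants are $\exp O(\varepsilon I(w))$, and (\ref{T}) extends $T$ holomorphically to $\Omega$. By (\ref{root}), the logarithm of the remaining factors is
$$\Sigma+\frac{\Sigma^2}{2N}-2\sum_{j\in A_+}\sigma_j\bigl(1+G_j(0)\bigr)+O(\varepsilon I(w)).$$
In the double sum arising from $G_j(0)$, the terms with $j,l\in A_+$ cancel by antisymmetry. With $W=\sum w_j$, we get
\begin{equation}\label{logT}
T(w)=\exp\Bigl(-W+\frac{W^2}{2N}+Q(w)+O(\varepsilon I(w))\Bigr),\qquad w\in\Omega .
\end{equation}

{\it The integration in $y$.} Let $u\in\Omega$ be complex, and set $U=\sum u_j$. Then $u/\omega\in\Omega$. For $q=|1-1/\omega|$ we have $|\omega|^{-2}=1-q^2$, and so
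$$|\omega|^{-N/2}\,\bigl|e^{U-U/\omega}\bigr|\le e^{-Nq^2/4+q|U|}\le e^{|U|^2/N}.$$
Thus the integrand in (\ref{laplace}), multiplied by $e^U$, is bounded by $|\omega|^{-N/2}e^{CI(u)}$. Also $|\omega|^{-N/2}\le(1+Ny^2/4)^{-1}$. This gives the holomorphic extension and the bound.

If $I(u)$ is bounded, then so is $U/\sqrt N$. Substitute $y=y'/\sqrt N$. The integrand becomes $\exp(-y'^2/2+iy'U/\sqrt N+U^2/(2N)+Q(u))+o(1)$. Dominated convergence gives $\Phi=e^Q+o(1)$.\qed

\punct{Proof of Lemma \ref{l:main}.}\label{ss:L2}
Suppose that a measure $FP$ has the Fourier transform $e^{-\sum|s_j|}\Psi(s)$. Write $\partial_A=\prod_{j\in A}\partial_j$. Then
\begin{equation}\label{norm}
\|F\|^2_{L^2(P)}=\sum_A2^{-|A|}\int_{\R^A}|\partial_A\Psi|^2\,e^{-2\sum|s_j|}\,ds,
\end{equation}
where the variables outside $A$ are set to zero. Indeed, in one variable put $h=e^{-|s|}\Psi$. By the Plancherel formula the left side is
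$$\tfrac12\int(|h|^2+|h'|^2)\,ds=|h(0)|^2+\tfrac12\int|h'+h\operatorname{sgn}s|^2\,ds .$$
Formula (\ref{norm}) is the tensor power of this identity. It applies to continuous $\Psi$ that are smooth on closed orthants, with derivatives of polynomial growth.

The measure ${\rm Law}(R)*\eta$ corresponds to $\Psi=\Phi\prod\hat\eta_j$. The functions $\xi_j$ and $\bar\xi_j$ correspond to $-2|s_j|\,{\bf1}_{s_j>0}$ and $-2|s_j|\,{\bf1}_{s_j<0}$. So on each orthant $\rho_0$ corresponds to the multilinear part $\Psi_0$ of $e^Q$. On the orthants of $\R^A$ we therefore have $\partial_A\Psi_0=(\partial_Ae^Q)(0)$, where from now on we differentiate in $u$. We apply (\ref{norm}) to $\Psi-\Psi_0$.

The sets with $|A|\le1$ contribute $O(\sum v_j^2)=o(K^2)$. Let $|A|\ge2$, and put $\varrho_j=\phi_j(A)^{-1/2}$. Then $\psi^{-1/2}\le\varrho_j\le d_j(A)^{1/2}$, and
$$I(\varrho)\le\sum\varrho_j^2\bigl(\phi_j(A)+1/N\bigr)\le3|A|.$$
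For $0\le u_j\le d_j^{2/3}$, the polydisk with center $u$ and radii $\varrho_j$ lies in $\Omega$. By Lemma \ref{l:sums}.b, we have $I\le3|A|+4\varepsilon\sum u_j$ on it. The Cauchy inequalities give, for $B\subset A$,
\begin{equation}\label{cauchy}
|\partial_B\Phi(u)|\le C^{|A|}e^{\frac12\sum u_j}\prod_{j\in B}\varrho_j^{-1},\qquad|(\partial_Ae^Q)(0)|\le C^{|A|}\prod_{j\in A}\varrho_j^{-1}.
\end{equation}
The function $M_r$ corresponds to the sets with $|A|=2r$. So the second inequality and Lemma \ref{l:sums}.c give $\sum2^r\|M_r\|_2^2=O(K^2)$.

Expand $\partial_A\Psi$ by the Leibniz rule. The terms containing some $\hat\eta_j'$ contribute to (\ref{norm}) at most
$$\sum_AC^{|A|}\Bigl(\prod_{j\in A}(\phi_j(A)+v_j^2)-\prod_{j\in A}\phi_j(A)\Bigr)=o(K^2).$$
There remains the difference $\partial_A\Phi\cdot\prod\hat\eta_j-(\partial_Ae^Q)(0)$. By (\ref{cauchy}) and Lemma \ref{l:sums}.c, the sets with $|A|>r$ contribute $O(2^{-r}K^2)$.

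Fix $r$ and let $|A|\le r$. On the polydisk $|z_j|\le2$, the functions $\Phi(\varrho z)$ and $e^{Q(\varrho z)}$ are bounded and differ by $o(1)$. Also $\varrho_j\to\infty$. So for bounded $u$ our difference is $o(\prod\varrho_j^{-1})$, uniformly in $A$. The tails of the integrals are controlled by (\ref{cauchy}). Hence these sets contribute $o(1)\sum_{A\ne\varnothing}\prod\phi_j(A)=o(K^2)$.

As $r$ is arbitrary, the density of ${\rm Law}(R)*\eta$ is within $o(K)$ of $\rho_0$ in $L^2(P)$. It remains to apply Lemma \ref{l:smooth}.\qed

\punct{The distance in the scalar case.}

\begin{lemma}\label{l:scalar}
Under {\rm(\ref{regime})}, we have $cK\le\cD\le CK$ and $\cD-\erf(K/2)\to0$.
\end{lemma}

{\sc Proof.} By Lemma \ref{l:main}, $2\cD=\|\rho_0-1\|_1+o(K)$ and $\|\rho_0-1\|_2\le CK$. Next, $\langle\rho_0-1,M_1\rangle=\|M_1\|_2^2=2K^2$. Multiplying the $\xi_j$ by independent signs and applying the Bonami inequality for quadratic forms, we get $\|M_1\|_4\le CK$. Now (\ref{holder}) gives the lower bound.

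For the limit we may assume that $K\to K_*$. Expand a joint moment of the $M_r$ under $P$ as a sum over multigraphs. Only multigraphs with all degrees even contribute, and $|X_{jl}|\le2/\tau_{jl}$. Each component contains a cycle. Sum first over the trees that complete this cycle to a spanning subgraph, bound every other extra edge by $\psi$, and use (\ref{cycles}). We find that the components with $q$ edges have total weight $O(\psi^{q-2})$.

So only disjoint double edges survive in the limit, and the two copies of an edge come from different factors $M_r$. Each double edge contributes $\sum_{j<l}\|X_{jl}\|_2^2=2K^2$, while the requirement of disjointness changes the result by $o(1)$. This is the Wick rule. Thus the joint moments of the $M_r$ tend to those of the Wick powers ${:}Z^r{:}/r!$, where $Z$ is a centered Gaussian of variance $2K_*^2$.

In particular, $M_1\to Z$ in law, and each $M_r$ differs by $o(1)$ in $L^2$ from the corresponding Hermite polynomial in $M_1$. The tail of $\sum M_r$ is uniformly small by Lemma \ref{l:main}. Therefore
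$$\cD\to\tfrac12\E\bigl|e^{Z-K_*^2}-1\bigr|=\erf(K_*/2).$$\qed

\section{Proof. Matrix functions}

Until the last subsection, $k=2$ and $n$ is arbitrary. The auxiliary notation of Section 2 is discarded. We may assume that $t_1=1$ and $t_2=t=e^{i\theta}$, $0<\theta<2\pi$. By invariance, $\chi(1)$ is Haar distributed and independent of
$$W=\chi(1)^{-1}\chi(t),$$
and the law of $W$ is invariant under conjugations. So $\cD$ is the distance between this law and the Haar measure. We compute the averages of the characters $\ch_\lambda$ of $\U(n)$. Set $a=(n+1)/2$ and $L_j=\lambda_j+n-j$.

\punct{The Cayley transform and the Mellin transform.}
The first step below is the Potapov factorization, with a Jacobian as in \cite{FK}, \cite{ZS}. The Mellin transform is the standard tool for dilation-invariant symbols on Bergman spaces, see \cite{Vas}. On products of random rank-one rotations, cf. \cite{KLZF}.

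\begin{lemma}\label{l:MP}
Let $\sigma\in\R^m$ have density proportional to
$\Delta(\sigma)^2\prod|\Gamma(a+i\sigma_\nu)|^2e^{(\pi-\theta)\sigma_\nu}$. Set $s_\nu=i\sigma_\nu-a$ and $\Pi(L)=\prod_\nu(L+1+s_\nu)$. Then
$$\E\ch_\lambda(W)=\dim\lambda\cdot\E\prod_{j=1}^n\frac{\Pi(n-j)}{\Pi(L_j)}.$$\end{lemma}

{\sc Proof.} As in \cite{Ner}, write $g=(H-i)(H+i)^{-1}$ with Hermitian $H=\begin{pmatrix}A&B\\B^*&D\end{pmatrix}$. By Hua's formula, $H$ has density ${\rm const}\cdot|\det(H+i)|^{-2N}$. For $x=\cot(\theta/2)$ we have
$$\chi(t)=1-2i\bigl(A+i-B(D-x)^{-1}B^*\bigr)^{-1},\qquad\chi(1)=(A-i)(A+i)^{-1}.$$
Set $F=(A-i)^{-1}B$ and $Z=D-B^*(A+i)^{-1}B$. Then $Z=D'+iF^*F$ with Hermitian $D'$, and
$$W=1-2iF(Z-x)^{-1}F^*,\qquad\det(H+i)=\det(A+i)\det(Z+i).$$
So the pair $(F,D')$ has density ${\rm const}\cdot|\det(Z+i)|^{-2N}$.

Write $Z=VTV^*$ with unitary $V$ and upper triangular $T$. Let $z_\nu$ be the diagonal entries of $T$, and let $f_\nu$ be the columns of $FV$. Then $\Im z_\nu=\|f_\nu\|^2$ and $T_{\mu\nu}=2if_\mu^*f_\nu$ for $\mu<\nu$.

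The Jacobian of the passage to $(V,\Re z_\nu,f_\nu)$ is $|\Delta(z)|^2$. To see this, take $F$, $\Re Z_{\nu\nu}$ and the strictly lower part of $Z$ as coordinates. At $V=1$, the differential of the lower part is the lower part of $[dV,T]$. It is triangular in $dV$, with the factors $z_\mu-z_\nu$. Modulo $dV$, the other differentials are $df_\nu$ and $d\Re z_\nu$.

Put $\zeta_\nu=\sin(\theta/2)(x-\bar z_\nu)=r_\nu e^{i\omega_\nu/2}$, where $0<\omega_\nu<2\pi$. Expanding the inverse of the triangular matrix $T-x$, we get
$$W=\prod_{\nu=1}^m\Bigl(1-\frac{2if_\nu f_\nu^*}{z_\nu-x}\Bigr)=\prod_{\nu=1}^m\bigl(1+(e^{i\omega_\nu}-1)P_\nu\bigr).$$
The $P_\nu$ are independent uniformly distributed rank-one projections, independent of $\zeta$. Let $\psi_\nu=(\omega_\nu+\theta)/2-\pi$ and $\eta_\nu=r_\nu e^{i\psi_\nu}$. The law of $\zeta$ is proportional to
$$\Bigl|\det_{0\le j<m,\ \nu}\bigl[\eta_\nu^{\,j+a}(1+\eta_\nu)^{-N}\bigr]\Bigr|^2\prod_\nu\sin^{n-1}\frac{\omega_\nu}2\,\frac{dr_\nu}{r_\nu}\,d\omega_\nu .$$
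For $\eta=re^{i\psi}$ with $|\psi|<\pi$, the beta integral gives
$$\int_0^\infty\frac{\eta^{j+a}\,r^{-i\sigma}}{(1+\eta)^N}\,\frac{dr}r=\frac{e^{-\sigma\psi}\,|\Gamma(a+i\sigma)|^2}{\Gamma(N)}\,(a-i\sigma)_j\,(a+i\sigma)_{m-1-j}.$$
The product of the two Pochhammer symbols has degree $m-1$, so the determinant of these products is ${\rm const}\cdot\Delta(\sigma)$. By the Plancherel formula, the density of $\omega$ is proportional to
$$\int_{\R^m}\Delta(\sigma)^2\prod_\nu|\Gamma(a+i\sigma_\nu)|^4\,e^{\sigma_\nu(2\pi-\theta-\omega_\nu)}\sin^{n-1}\frac{\omega_\nu}2\;d\sigma .$$
Recall Cauchy's integral $\int_0^{2\pi}\sin^{n-1}(\omega/2)\,e^{\sigma(\pi-\omega)}d\omega={\rm const}\cdot|\Gamma(a+i\sigma)|^{-2}$. It shows that we can first choose $\sigma$ as in the lemma, and then choose the $\omega_\nu$ independently, with densities proportional to $\sin^{n-1}(\omega/2)e^{-\sigma_\nu\omega}$.

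By the Schur lemma, the conditional mean of $\ch_\lambda(W)/\dim\lambda$ is a product over $\nu$. By the Weyl character formula, $\sin^{n-1}(\omega/2)\ch_\lambda(e^{i\omega},1,\dots,1)/\dim\lambda$ is, up to a factor depending only on $n$, the divided difference of $l\mapsto e^{il\omega}$ at the nodes $l_j=L_j+1-a$. The number $e^{2\pi il_j}$ depends only on $n$. So integration against $e^{-\sigma\omega}$ gives $\prod_j(l_j+i\sigma)^{-1}$ times a factor independent of $\lambda$. This factor is found by setting $\lambda=0$.\qed

\punct{The reduction to hooks.}
Let $\ell_J$ be the Lagrange basis polynomials for the nodes $J=0,\dots,n-1$. Then $\dim\lambda=\det[\ell_{n-j}(L_i)]$. Set $M(L,J)=\delta_{LJ}$ for $0\le L<n$, and
$$M(L,J)=\ell_J(L)\,\E\,\frac{\Pi(J)}{\Pi(L)}$$
for the other integers $L$. Cancel the common factors in Lemma \ref{l:MP}. The remaining minor of $[\ell_J(L)]$ is a Cauchy determinant, up to factors in its rows and columns. So (\ref{ratio}) gives
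\begin{equation}\label{giambelli}
\E\ch_\lambda(W)=\det[M(L_i,n-j)]_{i,j=1}^n .
\end{equation}
Note that $M(n-1-L,n-1-J)=\overline{M(L,J)}$. For $p\ge0$ and $0\le q<n$, set $H_{pq}=(-1)^qM(n+p,n-1-q)$. This is the mean character of the hook with arm $p$ and leg $q$. From now on $H$ denotes the matrix $(H_{pq})$.

Suppose that $\|H\|_{HS}<\infty$. Apply the Cauchy--Binet formula and the inequality $\det(1+S+S')\le\det(1+S)\det(1+S')$ for $S,S'\ge0$. We find that $W$ has a density $\rho$, and
\begin{equation}\label{L2}
\|\rho\|_2^2=\det(M^*M)\le\det(1+H^*H)^2\le\exp\bigl(2\|H\|^2_{HS}\bigr).
\end{equation}

Let $y$ be a ${\rm Beta}(m,n+1)$ variable. Set $\xi=\frac{1-y}{1-ty}$, $b=v+(1-v)t$, and
$$X_p=\binom{n+p}p\E\xi^p,\qquad Y_q=n^2\binom nq^2\int_0^1v^{n-q}(1-v)^q\,b^{m-1}dv .$$

\begin{lemma}\label{l:hook}
$$(p+q+1)H_{pq}=\frac{(n-q)^2}{n^2}X_pY_q+t\,\frac{(p+1)(q+1)^2}{(n+p+1)n^2}X_{p+1}Y_{q+1}.$$
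\end{lemma}

{\sc Proof.} Denote by $\langle\cdot\rangle$ the mean in $s=i\sigma-a$ for the weight $|\Gamma(a+i\sigma)|^2e^{(\pi-\theta)\sigma}$. Mellin inversion gives $\langle x^s\rangle=\bigl(\frac{1-t}{1-tx}\bigr)^{n+1}$ for $x>0$. So the moments of $s$ are the same rational functions of $t$ as for the negative binomial law. The orthogonal polynomials are therefore the Meixner polynomials (\cite{KLS}, \S9.10):
$$\pi_m(s)=\frac{(n+1)_m\,t^m}{(t-1)^m}\,{}_2F_1(-m,-s;n+1;1-1/t),\qquad h_m=\frac{m!\,(n+1)_m\,t^m}{(1-t)^{2m}}.$$
Let $v$ be an independent ${\rm Beta}(J+1,n-J)$ variable. Then
$$\pi_m(-J-1)=\frac{(n+1)_m}{(t-1)^m}\,\E b^m,\qquad\langle\pi_m(s)x^s\rangle=\frac{h_m}{m!}(x-1)^m\Bigl(\frac{1-t}{1-tx}\Bigr)^{n+m+1}.$$
The first identity is the Euler integral. In the second, the left side is $(1-tx)^{-n-m-1}$ times a polynomial in $x$ of degree at most $m$. Orthogonality determines this polynomial through its expansion at $x=1$.

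Let $L=n+p$. Use (\ref{CD}) at the points $-J-1$ and $-L-1$, together with
$$(L+1+s)^{-1}=\int_0^1x^{L+s}dx,\qquad b(1-tx)-t(1-x)=(1-t)\bigl(v+(1-v)tx\bigr).$$
We get
$$\E\frac{\Pi(J)}{\Pi(L)}=\frac{N!\,(1-t)^{n+1}}{n!\,(m-1)!}\,\E\int_0^1\frac{x^L(1-x)^{m-1}\,b^{m-1}\,(v+(1-v)tx)}{(1-tx)^{N+1}}\,dx .$$
For $0<t<1$, the substitution $x=\frac{1-y}{1-ty}$ turns the right side into $\E[\xi^pb^{m-1}(v+(1-v)t\xi)]$. Both expressions are holomorphic in $t\notin[1,\infty)$, so they agree for our $t$. It remains to set $J=n-1-q$ and multiply by
$$(-1)^q\ell_J(L)=\frac{(n+p)!}{p!\,q!\,(n-1-q)!\,(p+q+1)}.$$\qed

\punct{Estimates.}
Set $\epsilon=|1-t|$, $w=\dfrac{n^2}{m(1-t)}$ and $\kappa=|w|$.

\begin{lemma}\label{l:est}
{\rm a)} If $m\epsilon\ge8n$, then $\sum(p+q+1)|H_{pq}|\le8\kappa e^{18\kappa}$.

{\rm b)} If $n\to\infty$ and $w\to w_0\in\mathbb C$, then $H_{pq}\to w_0^{p+q+1}/\bigl((p+q+1)\,p!\,q!\bigr)$.

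{\rm c)} If $n\to\infty$ or $\kappa\to0$, then $\E\tr W=H_{00}\sim n^2/(n+m(1-t))$.
\end{lemma}

{\sc Proof.} a) For $y=e^{-u}$ we have $|\xi|^{-2}=1+\epsilon^2/(4\sinh^2(u/2))$. Since $\frac2\epsilon\sinh\frac u2\le\sinh\frac u\epsilon$, we get $|\xi|\le\tanh(u/\epsilon)$ and $(1-|\xi|)^{-1}\le y^{-2/\epsilon}$. Hence
$$\sum_p|X_p|\le\E(1-|\xi|)^{-n-1}\le\prod_{j=0}^n\frac{m+j}{m+j-2(n+1)/\epsilon}\le e^{16\kappa}.$$
In $Y_q$, take $b$ as the variable, and move the path from $t$ to $1$ onto the two radii. The radius $b=e^{-u}$ contributes
\begin{equation}\label{radius}
\frac{n^2\binom nq^2}{(1-t)^{q+1}}\int_0^\infty\Bigl(1-\frac{1-e^{-u}}{1-t}\Bigr)^{n-q}(1-e^{-u})^q\,e^{-mu}\,du .
\end{equation}
The integrand is bounded by $u^qe^{-(m-n/\epsilon)u}$. The other radius is treated in the same way, with $q$ and $n-q$ interchanged. So
\begin{equation}\label{Y}
|Y_q|\le\frac{(2\kappa)^{q+1}}{q!}+\frac{(2\kappa)^{n-q+1}}{(n-q)!},
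\end{equation}
and a) follows from Lemma \ref{l:hook}.

b) Here $m\epsilon/n\to\infty$. Dominated convergence in (\ref{radius}) gives $Y_q\to w_0^{q+1}/q!$, and the second radius contributes $o(1)$. Next, $m(1-y)/n\to1$ in probability, with bounded moments. Since $|1-ty|\ge\epsilon/2$, we have $|\xi|\le2(1-y)/\epsilon$. So $n\xi\to w_0$ with all moments, and $X_p\to w_0^p/p!$.

c) Put $Y=Y_1/n^2$. Then $|Y|\le1$ and $H_{00}=Y_0+tY\,\E\xi$. Integration of the derivative of $v^nb^m$ gives
\begin{equation}\label{parts}
(n+m(1-t))\,Y_0+ntY=n^2 .
\end{equation}
Also $|\E\xi|\le\min(1,4n/(m\epsilon))\le5n/(n+m\epsilon)$. Thus the relative error in c) is at most $6|Y|/n$. If $\kappa\to0$, then $Y\to0$ by (\ref{Y}).\qed

\punct{The distance for two points.}

\begin{lemma}\label{l:two}
We have $c\min(1,\kappa)\le\cD\le C\kappa$ with absolute constants. If $\kappa\to\infty$, then $\cD\to1$. If $n\to\infty$, then $\cD-\erf(\kappa/2)\to0$.
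\end{lemma}

{\sc Proof.} Passing to subsequences, it suffices to examine four cases.

\smallskip
1) $\kappa\to0$. By (\ref{L2}) and Lemma \ref{l:est}, $\|\rho-1\|_2\le C\kappa$ and $|\E\tr W|\sim\kappa$. For the Haar measure, $\|\tr\|_4^4\le2$. So (\ref{holder}) gives $c\kappa\le\cD\le C\kappa$.

\smallskip
2) $\kappa\to\infty$. If $n\to\infty$, then $|\E\tr W|\to\infty$. Formula (\ref{giambelli}) for the signature $(1,0,\dots,0,-1)$ gives
$$\E|\tr W|^2=1+|H_{00}|^2-|H_{0,n-1}|^2.$$
So the trace has variance at most $1$ under both laws, and $\cD\to1$.

If $n$ is fixed, then $m\epsilon\to0$. We have $|b^{m-1}-1|\le m\epsilon$ and $\E|\xi-1|\le m\epsilon/n$. So $\E\tr W\to n$. Hence $W\to1$ in probability, and $\cD\to1$.

\smallskip
3) $n$ is fixed and $w\to w_0\ne0$. Suppose that $\cD\to0$. Then $H_{p0}\to0$, that is, $\E[\xi^p(Y_0+tY\xi)]\to0$ for each $p\ge0$. Along a subsequence, $Y_0$ and $tY$ have limits $c_0,c_1$. By (\ref{parts}) these are not both zero. Along a further subsequence,
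$$\xi=\Bigl(1+m(1-t)\cdot\frac y{m(1-y)}\Bigr)^{-1}$$
converges in law to a non-atomic variable on a circular arc or a segment joining $0$ and $1$. Polynomials are dense among the continuous functions on such an arc. So $c_0+c_1\xi=0$ almost surely in the limit, a contradiction.

\smallskip
4) $n\to\infty$ and $w\to w_0\ne0$. By Lemma \ref{l:est}, the entries of $H$ converge in $\ell^1$. Let $f^\mu$ be the number of standard tableaux of shape $\mu$. By the Giambelli formula, the minors of the limit matrix are the numbers $e_\mu=w_0^{|\mu|}f^\mu/|\mu|!$. So (\ref{L2}) gives
$$\limsup\|\rho\|_2^2\le\Bigl(\sum_\mu|e_\mu|^2\Bigr)^2=e^{2|w_0|^2}.$$

Let $[\mu,\nu]$ be the signature with positive part $\mu$ and negative part $\nu$. Since $H_{p,n-1-q}\to0$ for fixed $p,q$, formula (\ref{giambelli}) gives $\E\ch_{[\mu,\nu]}(W)\to e_\mu\bar e_\nu$. For $n\ge j+l$, the decomposition of mixed tensors \cite{Ste} reads
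$$(\tr W)^j(\overline{\tr W})^l=\sum_rr!\binom jr\binom lr\sum_{|\mu|=j-r,\ |\nu|=l-r}f^\mu f^\nu\ch_{[\mu,\nu]}(W).$$
The mean of this expression tends to $\sum_rr!\binom jr\binom lrw_0^{j-r}\bar w_0^{\,l-r}$. Thus $\tr W\to w_0+G$ in law, where $G$ is a standard complex Gaussian. Under the Haar measure the trace tends to $G$.

Let $h(z)=\exp(2\Re(\bar w_0z)-|w_0|^2)$ be the ratio of the two Gaussian densities. Then $\E h(G)^2=e^{2|w_0|^2}$. Put $h_T=\min(h,T)$. Expanding the square, we get
$$\limsup\|\rho-h_T\circ\tr\|_2^2\le\E\bigl(h(G)-h_T(G)\bigr)^2,$$
and the right side tends to $0$ as $T\to\infty$. Hence $\cD\to\frac12\E|h(G)-1|=\erf(|w_0|/2)$.\qed

\punct{End of the proofs.}
For two points, $\tau/n^2=1/\kappa+\epsilon/n$. So $\min(1,\kappa)$ and $\min(1,n^2/\tau)$ differ by a factor of at most $3$, and $\tau/n^2-1/\kappa\to0$ as $n\to\infty$. Thus Lemma \ref{l:two} implies Theorem \ref{th:3}. Deleting points cannot increase $\cD$. Therefore, for every $k$,
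\begin{equation}\label{pair}
\cD\ge c\min(1,n^2/\tau),\qquad\text{and}\qquad\cD\to1\quad\text{if}\quad n^2/\tau\to\infty .
\end{equation}

Let $n=1$. If $\cD/K\to\infty$ along some sequence, then $K\to0$ and $\tau\ge1/K\to\infty$. This contradicts Lemma \ref{l:scalar}, so $\cD\le CK$.

The deletion of one point changes $K^2$ by $\sum_{l\ne j}\tau_{jl}^{-2}\le C\tau^{-2}$. So if $\tau\to\infty$ and $K\to\infty$, there are subconfigurations whose $K$ tends to any prescribed positive limit. Lemma \ref{l:scalar} then gives $\cD\to1$. For bounded $K$ the lemma applies directly. This proves Theorem \ref{th:2}.

Next, suppose that $n=1$ and $\cD/\min(1,K)\to0$. By (\ref{pair}), $\tau\to\infty$. Deleting points, we can arrange that $K\le2$ without changing $\min(1,K)$. This again contradicts Lemma \ref{l:scalar}. Hence $\cD\ge c\min(1,K)$ for $n=1$.

Now let $n\ge2$. The relation $q=\chi(t)p$ means that $\binom qx=g\binom p{tx}$ for some $x$. Consider the scalar characteristic function of $g$ for the splitting $1+(N-1)$, and eliminate its auxiliary variables in two steps. We see that its value at $t$ is the value at $t$ of the scalar characteristic function of the matrix $\chi(t)\in\U(n)$. By invariance, this map $\U(n)\to\U(1)$ sends the Haar measure to the Haar measure. So $\cD$ is at least the scalar distance for the same $N$ and the same points. Together with (\ref{pair}), this gives the first inequality of Theorem \ref{th:1}. The second follows from
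$$\tau\le2\pi N/k,\qquad K\ge(k-1)^{3/2}/(2\pi N),$$
where the last bound comes from convexity, applied to consecutive gaps.

Finally, let $(k^{3/2}+n^2k)/N\to\infty$. In view of (\ref{pair}), we may pass to a subsequence on which $n^2/\tau$ is bounded. Then $\tau\ge c$ and $k^{3/2}/N\to\infty$. Keep $\lfloor k/L\rfloor$ points, taking every $L$-th one, where $L\to\infty$ sufficiently slowly. For this subconfiguration $\tau\to\infty$ and $K\to\infty$. By Theorem \ref{th:2} the scalar distance tends to $1$, and so does $\cD$.\qed

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman, S. Warzel, {\it On the ubiquity of the Cauchy distribution in spectral problems.} Probab. Theory Related Fields 163 (2015).

\bibitem{BOS} A. Borodin, G. Olshanski, E. Strahov, {\it Giambelli compatible point processes.} Adv. Appl. Math. 37 (2006).

\bibitem{BB} P. W. Brouwer, M. B\"uttiker, {\it Charge-relaxation and dwell time in the fluctuating admittance of a chaotic cavity.} Europhys. Lett. 37 (1997).

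\bibitem{BFB} P. W. Brouwer, K. M. Frahm, C. W. J. Beenakker, {\it Distribution of the quantum mechanical time-delay matrix for a chaotic cavity.} arXiv:cond-mat/9809022.

\bibitem{Day} K. M. Day, {\it Toeplitz matrices generated by the Laurent series expansion of an arbitrary rational function.} Trans. Amer. Math. Soc. 206 (1975).

\bibitem{FK} Y. V. Fyodorov, B. A. Khoruzhenko, {\it Systematic analytical approach to correlation functions of resonances in quantum chaotic scattering.} Phys. Rev. Lett. 83 (1999).

\bibitem{FS} Y. V. Fyodorov, D. V. Savin, {\it Random matrix theory for chaotic wave scattering and transport.} arXiv:2606.10957.

\bibitem{FSt} Y. V. Fyodorov, E. Strahov, {\it An exact formula for general spectral correlation function of random Hermitian matrices.} J. Phys. A 36 (2003).

\bibitem{Jia} T. Jiang, {\it How many entries of a typical orthogonal matrix can be approximated by independent normals?} Ann. Probab. 34 (2006).

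\bibitem{KLZF} M. Kieburg, S.-H. Li, J. Zhang, P. J. Forrester, {\it Cyclic P\'olya ensembles on the unitary matrices and their spectral statistics.} arXiv:2012.11993.

\bibitem{KLS} R. Koekoek, P. Lesky, R. Swarttouw, {\it Hypergeometric orthogonal polynomials and their $q$-analogues.} Springer, 2010.

\bibitem{Kri} M. Krishnapur, {\it From random matrices to random analytic functions.} Ann. Probab. 37 (2009).

\bibitem{Ner} Yu. A. Neretin, {\it Radial parts of Haar measures and probability distributions on the space of rational matrix-valued functions.} arXiv:1601.01931.

\bibitem{Nov} M. Novaes, {\it Semiclassical approach to $S$ matrix energy correlations and time delay in chaotic systems.} arXiv:2202.08609.

\bibitem{Ste} J. R. Stembridge, {\it Rational tableaux and the tensor algebra of $gl_n$.} J. Combin. Theory A 46 (1987).

\bibitem{Vas} N. L. Vasilevski, {\it Commutative algebras of Toeplitz operators on the Bergman space.} Birkh\"auser, 2008.

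\bibitem{VWZ} J. J. M. Verbaarschot, H. A. Weidenm\"uller, M. R. Zirnbauer, {\it Grassmann integration in stochastic quantum physics: the case of compound-nucleus scattering.} Phys. Rep. 129 (1985).

\bibitem{ZS} K. \.Zyczkowski, H.-J. Sommers, {\it Truncations of random unitary matrices.} J. Phys. A 33 (2000).

\end{thebibliography}

\noindent Key words: inner functions, characteristic functions, Haar measure, total variation distance, scattering matrices.

\end{document}
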